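# Multiperiod Disjoint Route Inequalities for Inventory Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Inventory Routing Problem (IRP), a supplier decides for each of $H$ periods how much to deliver to each of $n$ clients and which routes to drive. The Disjoint Route inequalities of Avella, Boccia, and Wolsey bound the deliveries in terms of the routes of one period. We extend their theorem to a family of multiperiod inequalities and prove a guarantee that single-period inequalities cannot give. For integer data, we identify a subfamily that can be separated exactly in pseudo-polynomial time. If travel costs satisfy the triangle inequality and at least $n$ vehicles are available, its linear programming bound $LB_w$ satisfies $OPT\le(1+\varepsilon)LB_w+O(\varepsilon^{-5}+H)H\tau$ for every $\varepsilon\in(0,1]$. Here $\tau$ is the least cost of driving one tour of all the nodes in both directions. In contrast, no bound of this form with a factor below $3/2$ holds for the relaxation given by *all* valid single-period inequalities. This remains true after adding the rounded capacity inequalities and the route delivery pattern relaxation of Desaulniers, Rakke, and Coelho.

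**Keywords:** inventory routing • valid inequalities • integrality gap

## 1. Introduction

The Inventory Routing Problem (IRP) combines a lot-sizing problem for each client with a vehicle routing problem for each period. We study the version with one product, identical vehicles, and the maximum level policy, under which a delivery may have any size that fits in the client's storage.

The delivery sizes link the two parts. A relaxation that convexifies the periods separately makes them agree only on *average* deliveries. Each period may then use sizes that pack well into vehicles, although no client can receive all those sizes in succession. We present inequalities that remove this defect.

### 1.1. Literature Review

Avella, Boccia, and Wolsey (2017) introduced the Disjoint Route (DR) inequalities. Their Theorem 1 shows that an inequality between arc, delivery, and stock variables is valid when a condition holds on each route of one period. Coelho and Laporte (2014) gave rounded capacity inequalities over several periods. Desaulniers, Rakke, and Coelho (2016) proposed a column generation formulation based on route delivery patterns. Later work convexified each client's delivery schedules (Skålnes et al. 2022) and studied load flows within each period (Manousakis et al. 2021; Archetti and Ljubić 2022).

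For vehicle routing with fixed demands, tour partitioning costs at most one tour plus twice a radial lower bound (Haimovich and Rinnooy Kan 1985; Altinkemer and Gavish 1987). Bramel and Simchi-Levi (1997) proved that the set covering relaxation is asymptotically exact for random clients. Chan, Federgruen, and Simchi-Levi (1998) gave probabilistic analyses of infinite-horizon inventory routing. We know of no earlier worst-case guarantee with a factor arbitrarily close to one for a relaxation of the finite-horizon IRP.

We use several known ideas. Our weight functions extend the dual feasible functions of bin packing (Fekete and Schepers 2001). Letchford and Salazar-González (2006) studied projections of route formulations, and our walks are variants of the $q$-routes of Christofides, Mingozzi, and Toth (1981). The rounding uses linear grouping (Fernandez de la Vega and Lueker 1981) and cells whose size is proportional to their distance from the depot, as in Euclidean routing algorithms (Adamaszek, Czumaj, and Lingas 2010; Grandoni, Mathieu, and Zhou 2022). Lemma 1 is a second-moment variant of the rounding method of Bansal (2019).

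### 1.2. Outline of the Paper

Section 2 defines the problem. Section 3 presents a simple multiperiod inequality and shows that the relaxations above can leave a ratio approaching $3/2$. Section 4 introduces the Multiperiod Disjoint Route (MDR) inequalities, which contain the DR inequalities, and a subfamily with pseudo-polynomial separation. Section 5 proves the main result: with the triangle inequality and at least $n$ vehicles, this subfamily gives a factor $1+\varepsilon$, up to an additive multiple of $\tau$ that depends only on $\varepsilon$ and $H$.

## 2. Problem Definition and Formulation

Let $T=\{1,\dots,H\}$ be the periods, $I=\{1,\dots,n\}$ the clients, and $I_0=I\cup\{0\}$, where $0$ is the supplier. Let $A$ be the arc set of the complete directed graph on $I_0$. There are $K$ vehicles of capacity $C\ge1$. In period $t$ the supplier receives $D^0_t$ units, and client $i$, whose storage capacity is $W^i$, consumes $D^i_t$ units. These data and the initial stocks $s^i_0$ are nonnegative integers. The storage costs $h^i$ and travel costs $c^{ij}$ are nonnegative.

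The variables are the deliveries $x^i_t$, the stocks $s^i_t$, the visit indicators $z^i_t$, the number of vehicles $z^0_t$, and the arc indicators $y^{ij}_t$. The IRP minimizes $\sum_{t,i}h^is^i_t+\sum_{t,ij}c^{ij}y^{ij}_t$ subject to, for all $t\in T$,

$$s^0_t=s^0_{t-1}+D^0_t-\sum_{i\in I}x^i_t\ge0, \tag{1}$$

$$\sum_j y^{ji}_t=\sum_j y^{ij}_t=z^i_t\quad(i\in I_0),\qquad y_t\ge0,\qquad z^0_t\le K, \tag{2}$$

$$s^i_t=s^i_{t-1}+x^i_t-D^i_t,\qquad 0\le s^i_t\le W^i-D^i_t\quad(i\in I), \tag{3}$$

$$0\le x^i_t\le\min(W^i,C)\,z^i_t,\qquad z^i_t\in\{0,1\}\quad(i\in I), \tag{4}$$

$$y_t\text{ describes client-disjoint routes, each delivering at most }C. \tag{5}$$

We assume feasibility and write $OPT$ for the optimal value. Once the routes are fixed, what remains is a bounded network flow problem with integer data. Hence every solution is a convex combination of solutions with integer deliveries.

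A *plan* of client $i$ is a vector $p=(x^i,s^i,z^i)$ that satisfies (3) and (4) over the whole horizon and has integer deliveries. Let $\mathcal P^i$ be the finite set of plans. The supplier's stock is *ample* if every choice of plans gives $s^0\ge0$.

A *stop* is a pair $(i,q)$ with $i\in I$ and $q\in\{0,\dots,C\}$. A *loaded route* $R$ leaves the depot, makes at least one stop, and returns. Its stops are at distinct clients and have total quantity at most $C$. For arc weights $\mu$, we write $\mu(R)$ for the total weight of its arcs.

We also need the *pattern relaxation*, the linear master problem of Desaulniers, Rakke, and Coelho (2016). A column is a route in one period, with each delivery split into parts according to when it is consumed under the first-in, first-out rule. The parts have upper bounds and total at most $C$. Apart from the supplier's balance and the fleet limit, each row is a linear constraint on the visits and parts of one client. The split of any plan satisfies these bounds and rows.

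## 3. The Limits of One Period: Introducing Multiperiod Inequalities

We first recall the DR inequalities. Fix $t$ and disjoint sets $S_1,\dots,S_4\subseteq I$, with $S_2=\emptyset$ if $t=H$ and $S_4=\emptyset$ if $t=1$. Define $f^i$ and $v^i$ by the table, and set both to zero for the other clients.

| | $S_1$ | $S_2$ | $S_3$ | $S_4$ |
|---|---|---|---|---|
| $f^i$ | $x^i_t$ | $x^i_t-s^i_{t+1}$ | $x^i_t-s^i_t$ | $s^i_t-W^i+D^i_{t-1}+D^i_t$ |
| $v^i$ | $W^i$ | $D^i_t+D^i_{t+1}$ | $D^i_t$ | $D^i_{t-1}$ |

Theorem 1 of Avella, Boccia, and Wolsey (2017) states that

$$\sum_{ij\in A}\mu^{ij}y^{ij}_t\ge\sum_{i\in I}f^i \tag{6}$$

is valid if $\mu\ge0$ and $\mu(R)\ge\min(C,\sum_{i\in R}v^i)$ for every route $R$.

The simplest inequality of the new kind follows. It is a special case of Theorem 1 in Section 4.

**Proposition 1.** *If every plan of client $i$ has at least $k^i$ deliveries larger than $C/2$, then*

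$$\sum_{t\in T}z^0_t\ge\sum_{i\in I}k^i \tag{7}$$

*is valid for the IRP.*

To compare (7) with earlier work, let $X_t$ be the set obtained by imposing (1), (3), and (4) in all periods, but (2) and (5) only in period $t$. A *single-period inequality* is any inequality valid for some $X_t$. This class includes the DR inequalities, the projections of load flow formulations of one period, and all inequalities valid for the plans of one client.

Let $y_t(S)$ be the sum of $y_t$ over the arcs entering $S$. A *rounded capacity inequality* has the form

$$\sum_{t\in T}y_t(U_t)\ge\lceil N/C\rceil, \tag{8}$$

where $U_t\subseteq I$ and $N$ is the minimum of $\sum_t\sum_{i\in U_t}x^i_t$ over all choices of plans. The inequalities of Coelho and Laporte (2014) are implied by these.

**Proposition 2.** *For every even $n\ge6$ there is an instance with $H=2$, $K=n$, ample supplier stock, and symmetric travel costs satisfying the triangle inequality, for which $OPT=3n$. Constraints (2) and (7) give the lower bound $3n$. However, there is a point of cost $2n+4$ that*

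*(i) satisfies every single-period inequality;*

*(ii) satisfies every rounded capacity inequality;*

*(iii) is the image of a solution of the pattern relaxation.*

**Proof.** Put $m=n/2$, $b=m-1\ge2$, and $C=6b+1$. Storage is free. All clients are at one location, at distance $1$ from the depot, so every route costs $2$.

There are $m$ *rigid* clients with $W^i=D^i_t=3b+1$ and $s^i_0=0$. Each must receive $3b+1>C/2$ in both periods. There are $m$ *flexible* clients with $W^i=C$, $D^i_t=4b+1$, and $s^i_0=2b$. Each needs $x^i_1+x^i_2\ge C+1$. Any deliveries with this sum equal to $C+1$ and $2b+1\le x^i_1\le4b+1$ are feasible.

Proposition 1 applies with $k^i=2$ for rigid clients and $k^i=1$ for flexible clients. It gives at least $3m$ routes, of total cost $3n$. This is attained by delivering $(3b,3b+2)$ to each flexible client and pairing it with a rigid client in period 1.

*(i).* For each $t$ we define a random point of $X_t$. Choose uniformly a flexible client $j$ and, independently, a bijection between rigid and flexible clients. In period $t$, deliver $4b+1$ to $j$ and $3b$ to each other flexible client. Every pair shares a vehicle, except that $j$ and its partner are served separately. This uses $m+1$ routes. In the other period, complete each flexible client's total to $C+1$.

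The mean delivery to a flexible client in period $t$ is
$$\frac{4b+1+3b^2}{b+1}=3b+1=\frac{C+1}{2}.$$
Thus, for both choices of $t$, the mean has $x\equiv3b+1$ and visits every client in both periods. Take these common values, and take $y_t$ and $z^0_t$ from the mean of the random point of $X_t$. The resulting point satisfies (i) and costs $4(m+1)=2n+4$.

*(ii).* If a nonempty set $S$ contains $\alpha$ rigid and $\beta$ flexible clients, then
$$y_t(S)=\alpha+\beta-\alpha\beta\,\frac{m-1}{m^2}\ge\frac{\alpha+\beta+1}{2}.$$
The inequality is clear if $\alpha\beta=0$. Otherwise, by bilinearity, it suffices to check $\alpha,\beta\in\{1,m\}$, where it holds.

If $U_1$ or $U_2$ is empty, (8) is a single-period inequality. Otherwise let $\sigma=|U_1|+|U_2|\le4m\le C$. The left-hand side of (8) is at least $\sigma/2+1$. Also $N\le\sigma(C+1)/2$, so $N/C\le(\sigma+1)/2$ and $\lceil N/C\rceil\le\sigma/2+1$.

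*(iii).* Use the random routes as columns, with their probabilities as weights and with deliveries split first-in, first-out. A flexible client's first delivery splits as $(2b+1,\ x^i_1-2b-1)$. Every other delivery is consumed in its own period. The split is affine in $x$, so the mean parts are those of the plans with $x\equiv3b+1$. They therefore satisfy the master rows. □

## 4. The MDR Inequalities

We now give each stop a weight, which may be any function of its client, period, and quantity. A client may offset a low weight in one period by a high weight in another.

**Theorem 1.** *Let $f^i$ be an affine function of the variables of client $i$, and let $\mu^{ij}_t$ and $g^i_t(q)$ be real numbers. The MDR inequality*

$$\sum_{t\in T}\sum_{ij\in A}\mu^{ij}_ty^{ij}_t\ge\sum_{i\in I}f^i(x^i,s^i,z^i) \tag{9}$$

*is valid for the IRP if*

$$\sum_{t\in T}g^i_t(x^i_t)\,z^i_t\ge f^i(p)\quad\text{for all }i\in I\text{ and }p=(x^i,s^i,z^i)\in\mathcal P^i, \tag{10}$$

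$$\mu_t(R)\ge\sum_{(i,q)\in R}g^i_t(q)\quad\text{for all }t\in T\text{ and all loaded routes }R. \tag{11}$$

**Proof.** It suffices to consider a solution with integer deliveries. In period $t$, each client with $z^i_t=1$ lies on exactly one route, where it receives $x^i_t$. Summing (11) over the routes of all periods shows that the left-hand side of (9) is at least $\sum_i\sum_tg^i_t(x^i_t)z^i_t$. Now apply (10) to each client. □

The same proof works for real data if (10) and (11) are imposed for real quantities. Proposition 1 is the case in which $\mu_t$ is the indicator of the arcs leaving the depot, $g^i_t(q)$ is the indicator of $q>C/2$, and $f^i=k^i$.

**Corollary 1.** *Every DR inequality is an MDR inequality.*

**Proof.** Take $g^i_t(q)=\min(q,v^i)$ in the given period, and zero weights in the others. On a loaded route these weights total at most $\min(C,\sum_{i\in R}v^i)$, which gives (11).

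For (10) we need $f^i\le\min(x^i_t,v^i)$. This is clear on $S_1$. On $S_2$ and $S_3$ it follows from the balance equations and the nonnegativity of stocks and deliveries. On $S_4$ we have $f^i=x^i_t+s^i_{t-1}-(W^i-D^i_{t-1})\le x^i_t$, while $s^i_t\le W^i-D^i_t$ gives $f^i\le D^i_{t-1}$. □

Next we describe the points that satisfy all these inequalities. Let $\mathcal R$ be the set of loaded routes. Let $\chi_R$ count the arcs of $R$, and let $n_R(i,q)$ count its stops $(i,q)$.

**Proposition 3.** *A point satisfies all MDR inequalities if and only if there are probability distributions $\pi^i$ on $\mathcal P^i$ and weights $\lambda_{tR}\ge0$ such that*

$$(x^i,s^i,z^i)=\sum_{p\in\mathcal P^i}\pi^i_p\,p\quad(i\in I),\qquad y_t=\sum_{R\in\mathcal R}\lambda_{tR}\chi_R\quad(t\in T), \tag{12}$$

$$\sum_{p\in\mathcal P^i:\ z^i_t=1,\ x^i_t=q}\pi^i_p=\sum_{R\in\mathcal R}\lambda_{tR}\,n_R(i,q)\quad\text{for all }i,t,q. \tag{13}$$

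**Proof.** Apply Farkas' lemma. Take minus the coefficients of $f^i$ as multipliers of the first equations in (12), and minus its constant term as the multiplier of $\sum_p\pi^i_p=1$. Take $\mu_t$ for the second equations in (12), and $g^i_t(q)$ for (13). The columns of $\pi$ give (10), those of $\lambda$ give (11), and the right-hand sides give (9). □

Thus plans and routes must agree on the whole distribution of each delivery.

**Corollary 2.** *If a point satisfies (1), (2), and all MDR inequalities, then each client's variables lie in the convex hull of its plans, and the point is the image of a solution of the pattern relaxation.*

**Proof.** The first claim is in (12). For the second, split a stop $(i,q)$ of period $t$ according to the $\pi^i$-average split of the plans that make this stop. The parts sum to $q$ and respect their bounds. By (13), the total parts of client $i$ equal their $\pi^i$-averages, so the master rows hold. □

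Together with Proposition 2, the two corollaries show that the MDR inequalities strictly strengthen the DR inequalities, the convexified client schedules, and the pattern relaxation combined.

### 4.1. Walk Inequalities

A *loaded walk* is defined like a loaded route, except that clients may repeat. It has at most $n$ stops, and consecutive stops are at different clients. Arcs and stops are counted with multiplicity. An MDR inequality is a *walk inequality* if (11) holds for all loaded walks. Proposition 3 and its proof remain valid for walk inequalities, with $\mathcal R$ the set of loaded walks.

Inequality (7) is a walk inequality. So is every Simple DR inequality of Avella, Boccia, and Wolsey (2017), in which $\mu^{ij}=\min(C-v^i,v^j)$ with $0\le v^i\le C$ and $v^0=0$. Indeed, follow a walk. Either each client $j$ is entered at weight $v^j$, or there is a first arc $ij$ of weight $C-v^i<v^j$. In the latter case this arc and the previous one have total weight $C$.

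#### 4.1.1. Separation of Walk Inequalities

**Proposition 4.** *The walk inequalities have an extended formulation of size polynomial in $n$, $H$, and $C$. They can be separated exactly in time polynomial in $C$ and the input length.*

**Proof.** The plans of client $i$ are the source–sink paths of an acyclic network. Its nodes are pairs (period, stock), and its arcs specify $z^i_t$ and $x^i_t$. At most $HC+1$ stock levels are reachable in each period.

The loaded walks are the source–sink paths of another acyclic network. Its inner nodes are triples (number of stops made, current client, quantity delivered so far).

All coefficients in (12) and (13) are additive along these paths. By flow decomposition, we may replace each $\pi^i$ by a unit flow and each $\lambda_t$ by a flow of arbitrary value. This gives the extended formulation.

If this system is infeasible at a given point, linear programming yields a Farkas certificate. It consists of multipliers $f,g,\mu$ and node potentials. Summing its arc inequalities along a path cancels the potentials of the inner nodes and gives (10) or (11). The corresponding inequality (9) is violated. □

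## 5. The Strength of the Walk Inequalities

Let $LB_w$ be the minimum cost subject to (1), (2), and the walk inequalities. Let $LB$ be the minimum when all MDR inequalities are imposed, so that $LB_w\le LB\le OPT$.

Put $d^{ij}=c^{ij}+c^{ji}$, and let $\tau$ be the least $d$-length of a tour through $I_0$. For symmetric costs, $\tau$ is twice the length of a shortest traveling salesman tour.

**Theorem 2.** *Suppose that $K\ge n$ and that the travel costs, which may be asymmetric, satisfy the triangle inequality. Consider a point with travel cost $\Gamma$ that satisfies (1), (2), and all walk inequalities. For every $\varepsilon\in(0,1]$ there is an IRP solution with the same storage cost and with travel cost at most*

$$(1+\varepsilon)\Gamma+O(\varepsilon^{-5}+H)\,H\tau .$$

*In particular, $OPT\le(1+\varepsilon)LB_w+O(\varepsilon^{-5}+H)H\tau$. If the supplier's stock is ample, the additive term is $O(\varepsilon^{-5})H\tau$. The implied constants are absolute.*

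Under these hypotheses and for fixed $H$, it follows that $LB_w/OPT\to1$ along any sequence of instances with $\tau/OPT\to0$. For Euclidean costs in a fixed bounded planar region, $\tau=O(\sqrt n)$, so $OPT/\sqrt n\to\infty$ suffices.

The instances of Proposition 2 have $H=2$ and $\tau=4$. For the relaxations considered there, the factor $1+\varepsilon$ therefore cannot be replaced by any number below $3/2$, whatever constant multiple of $\tau$ is added.

### 5.1. A Rounding Lemma

The following lemma lets us select plans without changing the supplier's stock. For a vector-valued function $a$ and a distribution $\pi$, write $a(\pi)=\sum_p\pi_pa(p)$.

**Lemma 1.** *For each $i$, let $\pi^i$ be a distribution on a finite set $\mathcal P^i$. Let $a_i$ map $\mathcal P^i$ into a common Euclidean space, and let $b_i$ map it into $\mathbb R^k$. There are distributions $\hat\pi^i$, all but at most $2k$ of them point masses, such that $\sum_ib_i(\hat\pi^i)=\sum_ib_i(\pi^i)$ and*

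$$\Big\|\sum_i\big(a_i(\hat\pi^i)-a_i(\pi^i)\big)\Big\|^2\le2\sum_i\sum_p\pi^i_p\|a_i(p)\|^2 .$$

**Proof.** Define
$$\Phi(\hat\pi)=\Big\|\sum_i\big(a_i(\hat\pi^i)-a_i(\pi^i)\big)\Big\|^2+2\sum_i\Big(\sum_p\hat\pi^i_p\|a_i(p)\|^2-\|a_i(\hat\pi^i)\|^2\Big).$$
The second sum is a sum of variances and is nonnegative. Also, $\Phi(\pi)$ is at most the claimed bound. We start at $\hat\pi=\pi$ and shrink the supports without increasing $\Phi$.

Suppose that $\ell>2k$ of the distributions are not point masses. For each of them, choose two support elements $p_i\ne p'_i$ and put $u_i=a_i(p_i)-a_i(p'_i)$. Move mass $\theta\delta_i$ from $p'_i$ to $p_i$. The vectors $\delta\in\mathbb R^\ell$ that preserve $\sum_ib_i$ form a subspace of dimension at least $\ell-k>\ell/2$. As a function of $\theta$, $\Phi$ is quadratic with leading coefficient
$$Q(\delta)=\Big\|\sum_i\delta_iu_i\Big\|^2-2\sum_i\delta_i^2\|u_i\|^2 .$$

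Rescale the nonzero $u_i$ to unit length. Their Gram matrix has trace at most $\ell$, so at most $\ell/2$ of its eigenvalues exceed $2$. Hence $Q$ is not positive definite on any subspace of dimension greater than $\ell/2$, and our subspace contains some $\delta\ne0$ with $Q(\delta)\le0$.

Along this direction $\Phi$ is concave. One endpoint of the feasible interval for $\theta$ therefore does not increase $\Phi$, and at that endpoint a support shrinks. Repeat until $\ell\le2k$. □

### 5.2. Proof of Theorem 2

Let $\eta=\varepsilon/67$, and take $\pi,\lambda$ from Proposition 3 for loaded walks. The *size* of a stop $(i,q)$ is $q/C$. The stop and its quantity are *large* if the size exceeds $\eta$, and *small* otherwise.

We round plans and walks separately, and then reconcile them within short pieces of a tour.

**Step 1: Cells.** List the clients in the order of a tour of $d$-length $\tau$. Start a cell $Z$ at the first unassigned client $i$, and put $\rho_Z=d^{0i}$. Extend the cell as long as the $d$-length of its path is at most $\eta^2\rho_Z$.

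For each cell except the last, the path from its first client to the first client of the next cell is longer than $\eta^2\rho_Z$. These paths are edge-disjoint, and $d^{0i}\le\tau/2$ for every client. Therefore

$$\sum_Z\rho_Z\le\tau/\eta^2+\tau/2\le2\tau/\eta^2. \tag{14}$$

The triangle inequality gives three further facts.

(a) A walk $R$ that meets $Z$ has $c(R)\ge(1-\eta^2)\rho_Z\ge\rho_Z/2$.

(b) Such a walk can visit all of $Z$ at extra cost at most $\eta^2\rho_Z$, by traversing the cell's path in both directions.

(c) A new vehicle can visit any subset of $Z$ at cost at most $2\rho_Z$.

Let $V_{tZ}=\sum_{i\in Z}x^i_t/C$. By (12) and (13), this is the $\lambda_t$-weighted total size of the stops in $Z$. Each walk has total size at most one, so (a) gives

$$\sum_{t,Z}\rho_ZV_{tZ}\le2\Gamma. \tag{15}$$

**Step 2: Groups and profiles.** Fix $t$ and $Z$, and write $V=V_{tZ}$. Let $\nu(q)$ be the common value in (13), summed over $i\in Z$. The large quantities have total $\nu$-mass at most $V/\eta$.

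Scan the large quantities in increasing order. Select the current quantity whenever the mass accumulated since the last selection exceeds $\eta V$. At most $\eta^{-2}$ quantities are selected. Partition the large quantities into the selected singletons and the intervals of unselected quantities, and cut these intervals further at $C/2,C/4,\dots$.

Call the resulting sets *groups*. Their number is at most $2\eta^{-2}+1+\log_2(1/\eta)\le3\eta^{-2}-1$. Each group $G$ satisfies $\max G\le2\min G$, and either is a singleton or has $\nu(G)\le\eta V$. Put $u_G=(\min G)/C$.

Let $w(R)$ be the total size of the small stops of a walk $R$. We mark one cell met by each walk. To do so, divide $\lambda_{tR}$ among marked copies of $R$, in proportion to the small size that $R$ has in each cell. If $w(R)=0$, mark any cell that $R$ meets. From now on, $\lambda$ denotes the weights of these marked walks.

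We associate a *profile* $a$ with each plan and each marked walk of a given period. The profile has one block $a_{tZ}$ for each pair $(t,Z)$, with the following coordinates.

- For each group $G$, the coordinate $a_{tZG}$ is $u_G$ times the number of stops in period $t$ and cell $Z$ with quantity in $G$.
- There is one more coordinate, $a_{tZ\circ}$. For a plan it is the size of its small stop in period $t$ and cell $Z$, if there is one. For a walk of period $t$ with mark $Z$ it is $w(R)$. In all other cases it is zero.

By (13) and the marking rule, the $\pi$-weighted sum of the plan profiles equals the $\lambda$-weighted sum of the walk profiles. Call this vector $\bar a$. The entries of its block $(t,Z)$ sum to at most $V_{tZ}$.

Put $\|a\|^2=\sum_{t,Z}\rho_Z\|a_{tZ}\|_2^2$. In each block of a single profile, the entries are nonnegative and sum to at most one, so $\|a_{tZ}\|_2^2\le\|a_{tZ}\|_1$. By (15),

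$$\sum_{i,p}\pi^i_p\|a(p)\|^2\le2\Gamma,\qquad\sum_{t,R}\lambda_{tR}\|a(t,R)\|^2\le2\Gamma. \tag{16}$$

**Step 3: Choosing plans and walks.** Apply Lemma 1 to the plan profiles, with each block scaled by $\sqrt{\rho_Z}$. Take $k=H+1$, and let $b_i(p)$ list the $H$ deliveries and the client's storage cost. The resulting distributions preserve all supplier stocks and the total storage cost. Their total profile $a'$ satisfies $\|a'-\bar a\|^2\le4\Gamma$.

Each client whose distribution is a point mass follows that plan. Each of the at most $2k$ other clients receives its mean deliveries by a direct trip in every period. This satisfies (3) and (4), and the direct trips cost at most $kH\tau$ in total.

If the supplier's stock is ample, we need only preserve the total storage cost. Including the supplier's share, this cost is a constant plus a sum of linear functions of the plans. In this case we take $k=1$.

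Independently for each period and marked walk, choose $\lfloor\lambda_{tR}\rfloor$ or $\lceil\lambda_{tR}\rceil$ copies, with mean $\lambda_{tR}$. Let $\Gamma''$ be the cost of the chosen walks and $a''$ their total profile. Put $e'=a'-\bar a$ and $e''=\bar a-a''$. By independence and (16),

$$\mathbb E\,\Gamma''=\Gamma,\qquad\|e'\|^2\le4\Gamma,\qquad\mathbb E\|e''\|^2\le2\Gamma. \tag{17}$$

**Step 4: Assigning deliveries to walks.** Call the stops of the point-mass plans *requests*, and the large stops of the chosen walks *slots*. Fix $t$ and $Z$, and omit these indices.

A large request may be matched to a slot with at least the same quantity, and each slot may be used once. Choose a matching that minimizes the total size of the unmatched large requests. By linear programming duality for bipartite matching, this minimum equals $\sum_r\alpha_r-\sum_\sigma\beta_\sigma$, where $r$ ranges over large requests, $\sigma$ ranges over slots, and
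$$\beta_\sigma\ge0,\qquad\alpha_r\le q_r/C,\qquad\alpha_r\le\beta_\sigma\ \text{ whenever }q_r\le q_\sigma .$$

Define $\varphi(q)=\min\big(\{q/C\}\cup\{\beta_\sigma:q_\sigma\ge q\}\big)$. This function is nondecreasing, and $0\le\varphi(q)\le q/C$. Moreover, $\varphi(q_r)\ge\alpha_r$ and $\varphi(q_\sigma)\le\beta_\sigma$.

Group $G$ contains at most $a'_G/u_G$ requests and exactly $a''_G/u_G$ slots. Also, $\bar a_G/u_G=\nu(G)$, and $\varphi\le2u_G$ on $G$. The unmatched size is therefore at most

$$\begin{aligned}\sum_G\frac{\varphi(\max G)\,a'_G-\varphi(\min G)\,a''_G}{u_G}
&\le\sum_G\big(\varphi(\max G)-\varphi(\min G)\big)\nu(G)+2\sum_G\big(|e'_G|+|e''_G|\big)\\
&\le\eta V+2\sum_G\big(|e'_G|+|e''_G|\big).\end{aligned}$$

The last step holds because singletons contribute nothing to the first sum, and the increments of $\varphi$ total at most one.

Now let $m=m_{tZ}$ be the number of chosen walks of period $t$ with mark $Z$. Give each such walk $R$ room $w(R)$ for small requests of $Z$, and insert requests until no further one fits. If a small request remains, every walk has less than $\eta$ unused room. Hence the remaining small size is at most $|e'_\circ|+|e''_\circ|+\eta m$.

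A block has at most $3\eta^{-2}$ coordinates. Any block $e$ therefore satisfies
$$\|e\|_1\le\sqrt3\,\eta^{-1}\|e\|_2\le\eta\|e\|_2^2+\tfrac34\eta^{-3}.$$
It follows that the total size $L_{tZ}$ of the unassigned requests satisfies

$$L_{tZ}\le\eta\big(V_{tZ}+m_{tZ}+2\|e'_{tZ}\|_2^2+2\|e''_{tZ}\|_2^2\big)+3\eta^{-3}. \tag{18}$$

By (a), $\sum_{t,Z}\rho_Zm_{tZ}\le2\Gamma''$. Combining this with (14), (15), (17), and (18) gives

$$\mathbb E\sum_{t,Z}\rho_ZL_{tZ}\le16\eta\Gamma+6\eta^{-5}H\tau. \tag{19}$$

**Step 5: Building the routes.** Extend each chosen walk $R$ through its marked cell and the cells of its large stops. There are at most $1+1/\eta$ such cells. By (a) and (b), the extension costs at most $2\eta^2(1+1/\eta)c(R)\le3\eta\,c(R)$. Shortcut the extended walk to the clients whose requests were assigned to it, and discard it if there are none. Its load does not exceed the original load.

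Put the unassigned requests of $(t,Z)$ on new vehicles, merging two vehicles whenever both are at most half full. This uses at most $1+2L_{tZ}$ vehicles. By (c), (14), and (19), the expected cost of all new vehicles is at most
$$\mathbb E\sum_{t,Z}(2+4L_{tZ})\rho_Z\le64\eta\Gamma+25\eta^{-5}H\tau .$$

Each client is served by at most one vehicle per period. The routes are therefore disjoint, and there are at most $n\le K$ of them in each period. We have constructed a feasible solution with unchanged storage cost and expected travel cost at most
$$(1+67\eta)\Gamma+(25\eta^{-5}+k)H\tau .$$
Some outcome costs no more than this expectation. □

### 5.3. The Dependence on $\varepsilon$

The coefficient of $\tau$ must grow as $\varepsilon$ decreases, even if all MDR inequalities are used.

**Proposition 5.** *Suppose that $OPT\le(1+\varepsilon)LB+B(\varepsilon)\tau$ for all two-period instances that satisfy the hypotheses of Theorem 2 and have ample supplier stock. Then $B(\varepsilon)=\Omega(1/\varepsilon)$ as $\varepsilon\to0$.*

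**Proof.** Let $M$ be a positive integer, let $C=60M$, and let storage be free. Place $M$ sites on a ray from the depot, at distances $1+j/M$ for $0\le j<M$. Then $\tau\le8$.

In the instance below, we may assume integer deliveries and zero final stocks, since any final stock can be removed from the second delivery. A client with $W^i=C$, $D^i_1=C-\kappa$, $s^i_0=D^i_1-q_1$, and $D^i_2=q_2$ then receives $(q_1+\sigma,\ q_2-\sigma)$ for some $\sigma\in\{0,\dots,\kappa\}$. We call it rigid if $\kappa=0$ and flexible otherwise.

Each site has $M$ gadgets. A gadget owns three blocks $\{\ell_k,\ell_k+1,\ell_k+2\}$, for $k=0,1,2$. The blocks at a site are disjoint subsets of $[30M+1,39M]$. For each $k=1,2$, the gadget has three flexible clients, with deliveries
$$(\ell_k+\alpha_k,\ \ell_0+2-\alpha_k),\qquad(\ell_k+\beta_k,\ \ell_k+1-\beta_k),\qquad(\ell_k+1+\gamma_k,\ \ell_k+1-\gamma_k),$$
where $\alpha_k\in\{0,1,2\}$ and $\beta_k,\gamma_k\in\{0,1\}$.

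The gadget also has six rigid clients. Call $C$ minus a rigid client's delivery its *room*. The six rooms are

- in period 1: $\ell_k,\ \ell_k+1,\ \ell_k+2$ for $k=1,2$;
- in period 2: $\ell_k,\ \ell_k+1$ for $k=1,2$, together with $\ell_0$ and $\ell_0+2$.

Every delivery exceeds $C/3$, so a route serves at most two clients. Flexible deliveries exceed $C/2$, so a route serves at most one flexible client.

Let $r^i$ be the distance from the depot to client $i$. A route whose farthest client is at distance $r$ costs
$$2r=2\sum_i\frac{r^iq_i}{C}+2r\Big(1-\sum_i\frac{q_i}{C}\Big)+2\sum_i\frac{(r-r^i)q_i}{C}.$$
Over a whole solution, the first terms sum to a constant $\Lambda$. Call a route *perfect* if it is full and serves only one site. The last two terms vanish for perfect routes and total at least $2/C$ for all other routes.

Take $\alpha_k$ uniform on $\{0,2\}$, and $\beta_k,\gamma_k$ uniform on $\{0,1\}$. In each period, every room of a gadget equals a possible delivery of exactly two of its flexible clients, each with probability $1/2$. Give weight $1/2$ to each corresponding perfect route. This satisfies (12) and (13) with total route weight $n=12M^2$. Hence $LB\le\Lambda\le48M^2$.

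Suppose that an integer solution serves all flexible clients of a gadget on perfect routes in both periods. Period 1 forces $\alpha_k+\beta_k+\gamma_k=2$, and period 2 forces $\beta_k+\gamma_k=1$. Thus $\alpha_k=1$. This requires a room $\ell_0+1$ in period 2, which does not exist.

Each gadget therefore has a flexible client on an imperfect route. These routes are distinct, so $OPT\ge\Lambda+2M^2/C=\Lambda+M/30$. The assumed bound gives $8B(\varepsilon)\ge M/30-48\varepsilon M^2$. Taking $M=\lfloor1/(2880\varepsilon)\rfloor$ yields $B(\varepsilon)\ge M/480$. □

## 6. Final Remarks

The MDR inequalities allow time-varying demands and a limited supplier stock. They are valid for any fleet size and any travel costs; only the guarantee of Theorem 2 needs $K\ge n$ and the triangle inequality. The constants in that theorem are large, so it gives no useful estimate for instances of benchmark size. We have not carried out computational tests.

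The best exponent of $1/\varepsilon$ in the additive term lies between one and five. It would be interesting to determine it, to decide whether the term $H^2\tau$ is needed when the supplier's stock is limited, and to find a subfamily with the same guarantee and polynomial-time separation.
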